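# The Current Solution Strategy Can Be Exponentially Slow, and Ranking the Challengers Repairs It

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we analyze the Current Solution Strategy (CSS), the standard rule for choosing comparison queries in regret-based preference elicitation. We assume linear utilities and error-free answers. First, on every matroid with $n$ elements, there is an instance with $n+1$ criteria on which CSS, applied to complete bases, asks about all of them. Second, exponential behavior is typical for random committee selection with $p$ criteria, sufficiently many candidates, and criterion weights known only to lie in $[0,1]$. With high probability, $e^{\Omega(p)}$ queries reduce the minimax regret by at most 1%, and the recommendation remains far from optimal. Third, we give a repair: challenge the best solution shown so far, and rank each challenger among the previous ones. On any feasible set with utilities in $[0,1]$, this deterministic rule certifies regret $\delta$ after $O((p/\delta)\log^2(2p/\delta))$ queries. The bound is independent of the number of solutions, and its dependence on $p$ is optimal up to logarithmic factors.

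## Introduction

Minimax regret is a common way of making recommendations to a Decision Maker (DM) whose utility function is only partly known. It also suggests what to ask next: compare the recommended solution with the challenger responsible for its worst-case loss. This is the comparison version of the *Current Solution Strategy* (Boutilier et al. 2006). CSS and its variants are used with multiattribute utilities (Braziunas and Boutilier 2007), in voting (Lu and Boutilier 2011) and with Choquet integrals (Benabbou, Perny, and Viappiani 2017).

Benabbou et al. (2021) use CSS inside greedy and local search algorithms for matroids, where it compares elements or neighboring bases. They interleave elicitation with search in order to save both time and queries over CSS applied to the whole set of bases. This raises a basic question: how many queries does CSS need? The evidence in its favor is experimental. We know of no earlier bound in terms of the number of criteria, and of no superpolynomial lower bound.

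Guarantees do exist for other methods. Weights can be learned by bisection when fictitious alternatives may be shown (Nanongkai et al. 2012). When only feasible solutions may be compared, one can sort a random sample and infer further preferences from it. This idea of Kane et al. (2017) has been applied to selection and optimization by Zhang, Tatti, and Gionis (2023), Cohen-Addad et al. (2025) and Zilberstein et al. (2026). In particular, Cohen-Addad et al. optimize exactly over any subset of $\{0,1\}^p$ with $\tilde O(p^2)$ comparisons. These results do not cover challengers chosen by maximizing regret.

Our aim is to find out whether such challengers are enough. We show that the answer depends on how they are used. Comparing them only with the current solution can be exponentially slow, even on random instances. This is reminiscent of the lower bound for Kelley's cutting-plane method (Nesterov 2004), although the feedback is different. Ranking the challengers of the best solution shown so far takes a number of queries that is almost linear in $p$, for any fixed tolerance relative to the utility range.

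The paper is organized as follows. We first recall minimax regret and CSS. We then prove lower bounds for worst-case instances and for random instances. Finally, we present the ranking algorithm and establish its guarantee.

## Minimax Regret and the Current Solution Strategy

**Solutions and preferences.** Each feasible solution is described by a vector of $p$ criterion values, and $X\subset\mathbb R^p$ is the finite set of these vectors. The utility of $x$ is $\lambda^*\cdot x$, where $\lambda^*$ is unknown but belongs to a given polytope $\Lambda$. Asked to compare $x$ and $y$, the DM names one of maximal utility. If the answer is $x$, the constraint $\lambda\cdot(x-y)\ge0$ is added to $\Lambda$.

**Matroids.** For a matroid with ground set $\mathcal S$ of size $n$ and set of bases $\mathcal B$, each element $e$ has an attribute vector $a_e\in\mathbb R^p$. Its weight is $w_\lambda(e)=\lambda\cdot a_e$, and a base has utility $w_\lambda(B)=\sum_{e\in B}w_\lambda(e)$. Committee selection corresponds to the uniform matroid, whose bases are all the subsets of a given size.

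**Definition 1.** *For $x,y\in X$:*

$$PMR(x,y,\Lambda)=\max_{\lambda\in\Lambda}\lambda\cdot(y-x),$$
$$MR(x,\Lambda)=\max_{y\in X}PMR(x,y,\Lambda),\qquad MMR(\Lambda)=\min_{x\in X}MR(x,\Lambda).$$

*If $(y,\lambda)$ attains $MR(x,\Lambda)$, we call $y$ a challenger of $x$ and $\lambda$ its witness.*

**The strategy.** Given a tolerance $\delta\ge0$, CSS repeats the following step while $MMR(\Lambda)>\delta$. It selects a solution $x$ minimizing $MR(x,\Lambda)$, called the *current solution*, and asks the DM to compare $x$ with one of its challengers. Our lower bounds hold however ties are broken.

## Lower Bounds on Worst-Case Instances

We first show that CSS can degenerate into exhaustive enumeration. As in Benabbou et al. (2021), the initial set $\Lambda$ is the whole simplex of normalized nonnegative weights. Given a base $B_0$, let $D(B)$ be the symmetric difference of $B$ and $B_0$, and let $d(B)=|D(B)|$.

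**Proposition 1.** *Let $\mathcal B$ be the bases of any matroid on $n$ elements, or any other family of sets of equal size, and let $B_0\in\mathcal B$. There are attribute vectors with $n+1$ criteria and positive integer entries of size $O(n^2)$ with the following property. For every $B^*\in\mathcal B$, there is a DM such that:*

- *$B^*$ is optimal, and the true loss of $B_0$ is $d(B^*)$;*
- *CSS, started from the simplex, keeps $B_0$ as its current solution until it has compared $B_0$ with every $B$ satisfying $d(B)>\max\{\delta,d(B^*)\}$.*

*In particular, for $B^*=B_0$ and $\delta<2$, CSS asks $|\mathcal B|-1$ queries.*

*Proof.* Index the criteria by $I=\mathcal S\cup\{0\}$, where $0\notin\mathcal S$, and put $M=(n+1)^2$. Let $s_e=1$ for $e\in B_0$ and $s_e=-1$ otherwise. Give element $e$ the value $M+s_e(M\mathbf 1_{i=e}-1)$ on criterion $i$. On the simplex we have $w_\lambda(e)=M+s_e(M\lambda_e-1)$. Since all bases have the same size,

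$$w_\lambda(B)-w_\lambda(B_0)=d(B)-M\sum_{e\in D(B)}\lambda_e.\tag{1}$$

Let $\lambda^B$ be the uniform weighting of $I\setminus D(B)$. Its nonzero coordinates are at least $1/(n+1)$, so (1) gives

$$w_{\lambda^B}(B')-w_{\lambda^B}(B_0)\ \begin{cases}=d(B')&\text{if }D(B')\subseteq D(B),\\<0&\text{otherwise.}\end{cases}\tag{2}$$

Take $\lambda^*=\lambda^{B^*}$. The first claim follows from (2).

Suppose that every query so far has compared $B_0$ with another base, and that $B_0$ has always won. Then three facts hold.

(a) The uniform weighting of $I$ is still admissible, by (2). Under it, every $B\ne B_0$ is worse than $B_0$ by $n\,d(B)\ge2n$. By (1), the max regret of $B_0$ is at most $n$. Hence $B_0$ is the unique current solution.

(b) We have $PMR(B_0,B,\Lambda)\le d(B)$ for every $B$, and $PMR(B_0,B,\Lambda)\le0$ if $B$ has been queried.

(c) If no queried base $B'\neq B_0$ satisfies $D(B')\subseteq D(B)$, then $\lambda^B$ is still admissible by (2). Thus $PMR(B_0,B,\Lambda)=d(B)$.

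We now argue by induction that bases are queried in nonincreasing order of $d$. If this has been the case so far, then (c) applies to every unqueried base $B\ne B_0$, because a set contains no different set of equal or larger size. By (a)–(c), the next query compares $B_0$ with an unqueried base $B$ of largest $d(B)$, and the minimax regret equals $d(B)$. As long as $d(B)>\max\{\delta,d(B^*)\}$, CSS does not stop, and $B_0$ wins by (2). □

**Example 1.** Consider committees of 25 among 50 candidates, with the 51 criteria above. The initial regret is 50. Let $\delta$ be 20% of this value. If $B^*=B_0$, CSS asks $\sum_{j=6}^{25}\binom{25}{j}^2>10^{14}$ queries, although comparing $B_0$ with its 625 neighbors would prove optimality. If $d(B^*)=24$, CSS asks more than $6\cdot10^{13}$ queries while recommending a committee whose true loss is 24.

Thus the interleaved algorithms of Benabbou et al. (2021) can save exponentially many queries. They benefit from the exchange property, by which the inclusion-minimal nonempty sets $D(B)$ are single swaps. Outside matroids, the obstruction extends to more careful strategies. One of them asks about a pair minimizing the *setwise* max regret, in which the better member of the pair is used for each $\lambda$. This choice is myopically optimal (Viappiani and Boutilier 2020).

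**Corollary 1.** *Apply the construction to the perfect matchings of $K_{m,m}$, with $m\ge2$ and $B^*=B_0$. Suppose that each query either minimizes the setwise max regret, or contains a solution whose max regret is less than twice the minimax regret. Then at least $(m-1)!$ queries are needed before the minimax regret decreases.*

*Proof.* By the calculation in (a), a solution other than $B_0$, or a pair without $B_0$, has regret at least $2n$, whereas $B_0$ has regret at most $n$. So every query contains $B_0$, which wins. There are $(m-1)!$ matchings $B$ for which $D(B)$ is a Hamiltonian cycle. These sets are inclusion-minimal among the nonempty sets $D(B')$, and they have the largest possible size $2m$. By (c), the minimax regret remains $2m$ until all these matchings have been queried. □

One might still hope for a query bound that is exponential in $p$ and independent of $|X|$. No such bound exists when the precision of the data is unrestricted.

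**Proposition 2.** *For every integer $N\ge1$ and $0<\varepsilon<1/2$, there is an instance with two criteria, $N+2$ solutions, utilities in $[-1,1]$ and $\Lambda$ the simplex, such that the minimax regret exceeds $1-\varepsilon$ before each of the first $N$ queries of CSS. A single well-chosen query reduces it to zero.*

*Proof.* Write utilities as affine functions of $t=\lambda_1\in[0,1]$, and let the DM have $t=0$. The solutions are

$$a(t)=0,\qquad b(t)=2t-1,\qquad x_i(t)=\sigma_i(t-m_i)\quad(1\le i\le N),$$

where $1=m_0>m_1>\dots>m_N>1-\varepsilon/2$ and $0<\sigma_i<2$. Put $\ell_i=\sigma_im_i$ and $\theta_i=b(m_{i-1})-\ell_i$. We choose the parameters so that

$$0<\theta_i<x_i(m_{i-1}),\qquad x_j(m_{i-1})<\theta_i\ \text{ for all }j>i.\tag{3}$$

Let $L_m(t)=(2-1/m)(t-m)$. Before choosing $x_i$, we maintain the invariant $L_{m_{i-1}}(m_{k-1})<\theta_k$ for all $k<i$. With $m=m_{i-1}$ and $\sigma=2-1/m$, set $m_i=m-h$ and $\sigma_i=\sigma+h^3$. Then

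$$\theta_i=\sigma h-h^3(m-h),\qquad x_i(m)=\sigma h+h^4,\qquad L_{m_i}(m)\le\sigma h-h^2.$$

For small $h>0$, we get $0<\theta_i<x_i(m)$ and $L_{m_i}(m)<\theta_i$. Moreover, $x_i$ and $L_{m_i}$ tend to $L_m$ as $h\to0$, so they inherit its strict inequalities for $k<i$. This gives (3) and preserves the invariant. Note that $1>\ell_i\ge2m_i-1>1-\varepsilon$.

Suppose the admissible interval is $[0,m_{i-1}]$. Regrets are convex in $t$, so it suffices to examine the endpoints, where $a$ and $b$ are respectively the unique optima. Solution $x_i$ has regret $\ell_i$ at the left endpoint and, by (3), a smaller regret at the right one. Solution $b$ has regret 1 at the left endpoint. Every other solution has value below $\theta_i$ at the right endpoint, and hence regret above $\ell_i$.

CSS therefore compares $x_i$ with $a$, and the answer leaves the interval $[0,m_i]$. The first claim follows by induction. Comparing $a$ with $b$ instead leaves $[0,1/2]$, where $a$ is always optimal. □

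## A Lower Bound on Random Instances

The preceding instances are built on purpose. We now show that CSS is also exponentially slow on most instances of a natural model.

A *random committee instance* has an even number $n$ of candidates, of whom $n/2$ must be selected. All attribute values are independent and uniform in $[0,1]$. The initial uncertainty set is $\Lambda_0=[0,1]^p$, and $\lambda^*$ is uniform in $\Lambda_0$, independently of the attributes. Let $R_0=MMR(\Lambda_0)$.

**Proposition 3.** *There are absolute constants $c,C>0$ such that, for $p\ge C$ and $n\ge Cp$, a random committee instance has the following property with probability at least $1-Ce^{-cp}$. For every $t\le e^{cp}$, after $t$ queries of CSS with $\delta<0.99R_0$:*

- *the minimax regret is at least $0.99R_0$;*
- *the true loss of the current solution is at least $0.3R_0$.*

The idea is that the current solution stays nearly optimal for equal weights, while its challenger is tailored to an extreme weighting. Almost every DM then prefers the current solution, so the answer reveals almost nothing.

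To make this precise, let $g_e=\sqrt{12}\,(a_e-\frac12\mathbf 1)$. Represent a committee $B$ by

$$x_B=\frac1n\Big(\sum_{e\in B}g_e-\sum_{e\notin B}g_e\Big).$$

This multiplies all utility differences by the same positive constant, so we may take $X=\{x_B:B\in\mathcal B\}$. Write $\varphi(\lambda)=\max_{x\in X}\lambda\cdot x$, $u=\mathbf 1/\sqrt p$ and $\kappa=\sqrt{2/\pi}$. Norms are Euclidean. Let $x^\circ$ maximize $u\cdot x$ over $X$, and put $\ell(x)=u\cdot(x^\circ-x)$. We fix $\gamma=10^{-8}$ and $\varepsilon=(\gamma/72)^2$.

**Lemma 1.** *If $p$ and $n/p$ exceed a suitable constant, then with probability $1-O(e^{-p})$:*

*(i) $\|x\|\le2$ for all $x\in X$;*

*(ii) $\big|\varphi(\lambda)-\kappa\|\lambda\|\big|\le\varepsilon\sqrt p$ for all $\lambda\in\Lambda_0$;*

*(iii) $\|x-x^\circ\|\le0.06$ for all $x\in X$ with $\ell(x)\le\gamma$.*

*Proof.* The matrix with rows $g_e$ has independent, bounded, centered entries of variance 1. Its operator norm is at most $\sqrt n+O(\sqrt p)\le2\sqrt n$ with probability at least $1-2e^{-p}$ (Vershynin 2018, Theorem 4.6.1). On this event, for every $D\subseteq\mathcal S$ and every choice of signs,

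$$\frac1n\Big\|\sum_{e\in D}\pm g_e\Big\|\le2\sqrt{|D|/n}.\tag{4}$$

This proves (i) and shows that $\varphi$ is 2-Lipschitz.

For (ii), fix a small constant $\eta$ with $1/\eta$ an integer, and consider a nonzero $\lambda$ in the grid $\{0,\eta,\dots,1\}^p$. The variables $\xi_e=\lambda\cdot g_e$ are independent, symmetric and continuous, with subgaussian norm $O(\sqrt p)$. By Hoeffding's inequality, except with probability $O(e^{-\Omega(\eta^2n)})$,

$$\Big|\frac1n\sum_e|\xi_e|-\mathbb E|\xi_1|\Big|\le\eta\sqrt p,\qquad\big|\#\{e:\xi_e>0\}-n/2\big|\le\eta n.$$

For $n/p$ large enough, these inequalities hold on the whole grid with probability $1-O(e^{-p})$.

Clearly $\varphi(\lambda)\le\frac1n\sum_e|\xi_e|$. Conversely, the set $\{e:\xi_e>0\}$ becomes a committee after adding or removing at most $\eta n$ candidates. By (4), this gives $\varphi(\lambda)\ge\frac1n\sum_e|\xi_e|-4\sqrt{\eta p}$.

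The $L^1$ Berry–Esseen theorem states that a sum of independent centered variables $Z_i$, of total variance $v$, is at Wasserstein distance $O(\sum_i\mathbb E|Z_i|^3/v)$ from $N(0,v)$ (Chen, Goldstein, and Shao 2011). Since $0\le\lambda_i\le1$, it gives $\mathbb E|\xi_1|=\kappa\|\lambda\|+O(1)$. Every point of $\Lambda_0$ is within $\eta\sqrt p$ of the grid. The total error is therefore at most $(4\eta+4\sqrt\eta)\sqrt p+O(1)$, which is below $\varepsilon\sqrt p$ for small $\eta$ and large $p$.

For (iii), the distribution function of $u\cdot g_e$ is uniformly within $O(1/\sqrt p)$ of the standard normal one, by the classical Berry–Esseen theorem. The empirical distribution function is uniformly within $\varepsilon/4$ of the true one with probability at least $1-2e^{-\varepsilon^2n/8}$ (Massart 1990). The normal density is below $1/2$. Hence every interval of length $2s$ contains at most $(s+\varepsilon)n$ of the values $u\cdot g_e$.

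Let $\theta$ be a median of these values, so that $x^\circ$ selects the candidates above $\theta$. Suppose the committees of $x$ and $x^\circ$ have symmetric difference $D$, with $|D|=\sigma n$. Then

$$\ell(x)=\frac2n\sum_{e\in D}|u\cdot g_e-\theta|.$$

If $\sigma>2\sqrt\gamma$, then $\varepsilon\le\sigma/4$, and at least half of the terms of this sum exceed $\sigma/4$. Thus $\ell(x)\ge\sigma^2/4>\gamma$. So $\ell(x)\le\gamma$ forces $\sigma\le2\sqrt\gamma$, and (4) gives $\|x-x^\circ\|\le4\sqrt\sigma<0.06$. □

*Proof of Proposition 3.* Fix attributes satisfying Lemma 1, and fix any random bits used to break ties. Put $q=e^{-\varepsilon^2p/2}$ and $T=\lfloor q^{-1/2}\rfloor$, and take $p$ large enough that $q<1/4$.

*Step 1: the initial regret.* Let $\bar\lambda=\frac12\mathbf 1$. For $\lambda\in\Lambda_0$, the point $\lambda'=\bar\lambda-\sqrt\varepsilon(\lambda-\bar\lambda)$ belongs to $\Lambda_0$. Concavity of the square root gives

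$$\|\lambda'\|\le\|\bar\lambda\|-\sqrt\varepsilon\,u\cdot(\lambda-\bar\lambda)+\varepsilon\sqrt p/4.$$

By (ii), we have $\bar\lambda\cdot x^\circ\ge\kappa\|\bar\lambda\|-\varepsilon\sqrt p$ and $\lambda'\cdot x^\circ\le\kappa\|\lambda'\|+\varepsilon\sqrt p$. Subtracting and dividing by $\sqrt\varepsilon$ yields

$$(\lambda-\bar\lambda)\cdot x^\circ\ge\kappa\,u\cdot(\lambda-\bar\lambda)-3\sqrt{\varepsilon p}.$$

Consequently $\lambda\cdot x^\circ\ge\kappa\,u\cdot\lambda-4\sqrt{\varepsilon p}$. If $m$ is the mean coordinate of $\lambda$, then $\|\lambda\|-u\cdot\lambda\le(\sqrt m-m)\sqrt p\le\sqrt p/4$. Using (ii) again,

$$R_0\le MR(x^\circ,\Lambda_0)\le(\kappa/4+5\sqrt\varepsilon)\sqrt p.\tag{5}$$

*Step 2: large uncertainty sets have large regret.* Let $\nu$ be the distribution on $\{0,1\}^p$ whose coordinates are independently equal to 1 with probability $1/4$. Call a polytope $\Lambda\subseteq\Lambda_0$ *large* if $\nu(\Lambda)\ge1/2$. For a fixed $x\in X$, Hoeffding's inequality and (i) show that each of

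$$\|\lambda\|\ge(1/2-\varepsilon)\sqrt p,\qquad\lambda\cdot x\le(u\cdot x/4+\varepsilon)\sqrt p$$

fails with $\nu$-probability at most $q$. A large $\Lambda$ therefore contains a point satisfying both. By (ii), $u\cdot x\le\kappa+\varepsilon-\ell(x)$. Evaluating the regret at that point gives

$$MR(x,\Lambda)\ge\big(\kappa/4+\ell(x)/4-4\varepsilon\big)\sqrt p\qquad\text{for all }x\in X.\tag{6}$$

Together with (5), this implies $MMR(\Lambda)\ge0.99R_0$.

*Step 3: the answer is predictable.* Let $\Lambda$ be large, with current solution $x$ and challenger $y$. Since $MR(x,\Lambda)\le R_0$, inequalities (5) and (6) give $\ell(x)\le36\sqrt\varepsilon=\gamma/2$.

The witness has norm at most $\sqrt p$, so (6) also gives $\|y-x\|\ge\kappa/4-4\varepsilon>0.12$. By (iii), $x$ is within $0.06$ of $x^\circ$. Thus $y$ is not, and $\ell(y)>\gamma$. It follows that $v=x-y$ satisfies

$$\sum_iv_i\ge\gamma\sqrt p/2,\qquad\|v\|\le4.$$

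Whenever $\lambda$ has independent coordinates in $[0,1]$ with a common mean of at least $1/4$, Hoeffding's inequality now gives

$$\Pr[\lambda\cdot(x-y)\le0]\le e^{-\gamma^2p/512}\le q.\tag{7}$$

This applies both to $\nu$ and to the distribution of $\lambda^*$.

*Step 4: the whole execution.* Consider the auxiliary run in which the current solution wins every query. It does not depend on $\lambda^*$. Let $\Lambda_t$ and $x_t$ be its uncertainty set and current solution after $t$ queries. By (7) and induction, $\nu(\Lambda_t)\ge1-tq\ge1/2$ for all $t\le T$. By (7) again, the real run coincides with the auxiliary one for $T$ queries, except with probability at most $Tq$. Step 2 then gives the first claim.

Finally, by Hoeffding's inequality, except with probability at most $(T+2)q$ we have

$$\|\lambda^*\|\ge(1/\sqrt3-\varepsilon)\sqrt p,\qquad\lambda^*\cdot x_t\le(u\cdot x_t/2+\varepsilon)\sqrt p\quad(0\le t\le T).$$

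By (ii) and (5), the true loss of $x_t$ is then at least

$$\big(\kappa(1/\sqrt3-1/2)-4\varepsilon\big)\sqrt p\ge0.3R_0.$$

The total failure probability is $O(\sqrt q)$, so we may take $c=\varepsilon^2/4$. □

Note that the constants are far from optimized. The result is asymptotic, and it is compatible with the good performance of CSS reported for a few criteria.

## An Interactive Ranking Algorithm

In Propositions 1 and 3, CSS repeatedly defeats challengers without comparing them with one another. In Proposition 2, it repeatedly abandons the solution that has just won. Algorithm 1 corrects both habits.

**Algorithm 1: The Interactive Ranking Algorithm**

```
1  z ← any feasible solution;  L ← (z);
2  while MR(z, Λ) > δ do
3  |  y ← a challenger of z;
4  |  Insert y into the ranked list L by binary search,
   |     asking the DM for each comparison;
5  |  Add the DM's answers to the constraints defining Λ;
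6  |  z ← the first (best) element of L;
7  end
8  return z;
```

Note that every query compares two feasible solutions. Each round needs one max regret computation and no minimax computation. Binary insertion compares a new solution with its immediate neighbors in the resulting list, so every admissible $\lambda$ is nonincreasing along $L$.

Let $P\subseteq X$ be the set of solutions that are optimal for some weighting in the initial set $\Lambda_0$, and define

$$\Delta=\max\{\lambda\cdot(x-x'):\lambda\in\Lambda_0,\ x,x'\in P\}.$$

In particular, $\Delta\le1$ when all utilities lie in $[0,1]$.

**Proposition 4.** *For every finite $X\subset\mathbb R^p$, every polytope $\Lambda_0$ containing $\lambda^*$ and every $0<\delta\le\Delta$, Algorithm 1 returns a solution of max regret at most $\delta$ after*

$$O\Big(\frac{p\Delta}{\delta}\log\frac{2p\Delta}{\delta}\Big)\text{ rounds and }\ O\Big(\frac{p\Delta}{\delta}\log^2\frac{2p\Delta}{\delta}\Big)\text{ queries.}$$

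The proof uses the following lemma. It is a variant of the eluder dimension bound for linear functions (Russo and Van Roy 2013), in the $\ell_1$ form considered by Liu et al. (2022). We give a direct proof.

**Lemma 2.** *Let $A$ be a real $m\times m$ matrix of rank at most $p$, with all entries in $[-\Delta,\Delta]$. Suppose that $|A_{jj}|\ge\delta>0$ and $\sum_{i<j}|A_{ji}|\le\Delta$ for all $j$. Then*

$$\Big(1+\frac{\delta}{3\Delta}\Big)^m\le(m+1)^p.$$

*Proof.* Let $c_1,\dots,c_m$ be the columns of $A$. We take volumes in their span $V$, which has dimension at most $p$. Put $Z_0=V\cap[-\Delta,\Delta]^m$ and $Z_j=Z_{j-1}+[0,c_j]$, where $+$ is the Minkowski sum. The convex set $Z_0$ has positive volume and contains every column, so $Z_m\subseteq(m+1)Z_0$.

On $Z_{j-1}$, coordinate $j$ varies by at most $2\Delta+\sum_{i<j}|A_{ji}|\le3\Delta$. Every chord of $Z_{j-1}$ parallel to $c_j$ therefore has length at most $(3\Delta/\delta)\|c_j\|$. Adding $[0,c_j]$ lengthens each such chord by $\|c_j\|$. By Fubini's theorem,

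$$\mathrm{vol}(Z_j)\ge\Big(1+\frac{\delta}{3\Delta}\Big)\mathrm{vol}(Z_{j-1}).$$

Multiplying these inequalities proves the lemma. □

*Proof of Proposition 4.* The regret guarantee is the stopping condition, so we only have to bound the number of rounds. Suppose that $T\ge2$ rounds have been completed. Let $y_t\in P$ be the challenger of round $t$ and $\lambda^t$ its witness. At the start of that round, $\lambda^t$ is nonincreasing along the list, and it prefers $y_t$ to the head of the list by more than $\delta$. Hence

$$\lambda^t\cdot(y_t-y_s)>\delta\qquad\text{for all }s<t.\tag{8}$$

Take the $T$ challengers in their order in the list after round $T$. Pair the first with the second, the third with the fourth, and so on. This gives $m=\lfloor T/2\rfloor$ pairs. A pair is *completed* in the round in which its later member is inserted. Number the pairs by their completion rounds $t_1<\dots<t_m$. Let $v_i$ be the higher-ranked member of pair $i$ minus the lower-ranked one, and set

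$$A_{ji}=\lambda^{t_j}\cdot v_i.$$

This matrix has rank at most $p$, and its entries lie in $[-\Delta,\Delta]$. Pair $j$ consists of $y_{t_j}$ and an earlier challenger, so (8) gives $|A_{jj}|>\delta$.

The pairs $i<j$ are already in the list at the start of round $t_j$. Insertions do not change the relative order of earlier solutions, so these pairs occupy disjoint intervals of that list. Since $\lambda^{t_j}$ is nonincreasing along it, the numbers $A_{ji}$ with $i<j$ are nonnegative. Their sum is at most the difference in $\lambda^{t_j}$-utility between the first and last challengers in that list, which is at most $\Delta$.

Lemma 2 applies. Since $\delta\le\Delta$, we have $\ln(1+\delta/(3\Delta))\ge\delta/(4\Delta)$, and therefore

$$m\le\frac{4p\Delta}{\delta}\ln(m+1).$$

This gives the bound on $T\le2m+1$, and in particular termination. Each insertion takes at most $\lceil\log_2(T+1)\rceil$ queries. □

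The proof requires no randomness in the order of the challengers. It also covers every utility model that is linear in $p$ parameters, such as ordered weighted averages and Choquet integrals, by taking the corresponding feature vectors as $X$. It bounds the number of queries and regret computations, and does not assert that a regret computation takes polynomial time.

The dependence on $p$ is optimal up to logarithmic factors. Let $X$ consist of the $p$ unit vectors and let $\Lambda_0=[0,1]^p$, so that $\Delta=1$. After fewer than $p-1$ queries, the graph of compared solutions is disconnected. The weighting equal to 0 on the component of the recommendation and to 1 elsewhere is still admissible. The max regret is thus still 1, whatever the strategy.

We obtain an exponential separation from CSS on random instances:

**Corollary 2.** *Under the assumptions of Proposition 3, the following holds with probability $1-O(e^{-p})$. For every $0<\alpha\le1$ and every DM, Algorithm 1 reaches max regret at most $\alpha R_0$ after $O((p/\alpha)\log^2(2p/\alpha))$ queries.*

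*Proof.* In the normalization of Lemma 1, (i) gives $\Delta\le4\sqrt p$, and (6) gives $R_0\ge0.19\sqrt p$. Also $R_0\le MR(x^\circ,\Lambda_0)\le\Delta$. Apply Proposition 4 with $\delta=\alpha R_0$. □

**Example 2.** Consider the instance of Proposition 2. We run Algorithm 1 with $\delta=0$, starting from the current solution $x_1$.

Step 1: The challenger of $x_1$ is $a$, and the DM prefers $a$. The list becomes $(a,x_1)$. CSS would now move to $x_2$, whereas Algorithm 1 keeps $a$.

Step 2: The challenger of $a$ is $b$, which is placed last after at most two queries. The answers imply $t\le1/2$, so $MR(a,\Lambda)=0$. The algorithm returns the optimum after at most three queries, for every $N$.

## Conclusion

We have shown that CSS, applied to complete solutions, can enumerate the bases of any matroid, and that it has no query bound depending only on the number of criteria and the relative tolerance. On random committee instances with weights in $[0,1]^p$, it needs exponentially many queries to make noticeable progress. Regret-maximizing challengers are nevertheless sufficient. Keeping the best solution and ranking its challengers gives a query bound that is almost linear in the number of criteria, at fixed relative tolerance, on every feasible set.

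Several questions remain open. Our worst-case instances start from the simplex, but our analysis of random instances starts from the cube, and we do not know how CSS behaves on random instances with the simplex. We do not claim that the factor $\Delta/\delta$ in Proposition 4 is optimal. Finally, the results assume error-free answers, and we have not tested the ranking algorithm experimentally.

## References

[Benabbou et al. 2021] Benabbou, N.; Leroy, C.; Lust, T.; and Perny, P. 2021. Combining preference elicitation with local search and greedy search for matroid optimization. In *Proceedings of AAAI'21*.

[Benabbou, Perny, and Viappiani 2017] Benabbou, N.; Perny, P.; and Viappiani, P. 2017. Incremental elicitation of Choquet capacities for multicriteria choice, ranking and sorting problems. *Artificial Intelligence* 246:152–180.

[Boutilier et al. 2006] Boutilier, C.; Patrascu, R.; Poupart, P.; and Schuurmans, D. 2006. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence* 170(8–9):686–713.

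[Braziunas and Boutilier 2007] Braziunas, D., and Boutilier, C. 2007. Minimax regret based elicitation of generalized additive utilities. In *Proceedings of UAI'07*, 25–32.

[Chen, Goldstein, and Shao 2011] Chen, L. H. Y.; Goldstein, L.; and Shao, Q.-M. 2011. *Normal Approximation by Stein's Method*. Springer.

[Cohen-Addad et al. 2025] Cohen-Addad, V.; d'Orsi, T.; Gupta, A.; Guruganesh, G.; Lee, E.; Paes Leme, R.; Panigrahi, D.; Pittu, M. R.; Schneider, J.; and Woodruff, D. P. 2025. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

[Kane et al. 2017] Kane, D. M.; Lovett, S.; Moran, S.; and Zhang, J. 2017. Active classification with comparison queries. In *Proceedings of FOCS'17*.

[Liu et al. 2022] Liu, Q.; Chung, A.; Szepesvári, C.; and Jin, C. 2022. When is partially observable reinforcement learning not scary? In *Proceedings of COLT'22*.

[Lu and Boutilier 2011] Lu, T., and Boutilier, C. 2011. Robust approximation and incremental elicitation in voting protocols. In *Proceedings of IJCAI'11*, 287–293.

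[Massart 1990] Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18(3):1269–1283.

[Nanongkai et al. 2012] Nanongkai, D.; Lall, A.; Das Sarma, A.; and Makino, K. 2012. Interactive regret minimization. In *Proceedings of SIGMOD'12*.

[Nesterov 2004] Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

[Russo and Van Roy 2013] Russo, D., and Van Roy, B. 2013. Eluder dimension and the sample complexity of optimistic exploration. In *Proceedings of NIPS'13*.

[Vershynin 2018] Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

[Viappiani and Boutilier 2020] Viappiani, P., and Boutilier, C. 2020. On the equivalence of optimal recommendation sets and myopically optimal query sets. *Artificial Intelligence* 286:103328.

[Zhang, Tatti, and Gionis 2023] Zhang, G.; Tatti, N.; and Gionis, A. 2023. Finding favourite tuples on data streams with provably few comparisons. In *Proceedings of KDD'23*.

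[Zilberstein et al. 2026] Zilberstein, I.; Anagnostides, I.; Sollie, Z. W.; Kilic, A.; and Sandholm, T. 2026. Preference elicitation for policy optimization and application to aligning heart transplantation with human values. arXiv:2608.28620.
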